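# A Short Convergence Proof for Dynamic Tiering-based Federated Learning: A Telescoping Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic Tiering-based Federated Learning (DTFL) splits a model between the clients and a server and trains the two parts in parallel. Its convergence theorem gives four rates, covering both sides for convex and non-convex losses. The original argument imports five lemmas and leaves the non-convex cases to analogy. In this paper, we derive all four rates from one bias–variance estimate and two telescoping sums, without citing any convergence result. The first sum gives three of the rates, because a client behaves like a server whose input does not drift. The second gives the remaining rate through a shifted potential in which the noise cancels. The bounds have explicit numerical constants. Two examples show which dependencies the $\mathcal O$-notation of the original statement must conceal.

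## 1 Introduction

Federated learning (FL) of a large model is limited by its slowest devices. DTFL, proposed by Sajjadi Mohammadabadi et al. (2023), addresses this by sorting clients into tiers, each of which hands a different part of the model to the server. Clients train on a local loss, and the server trains on the features they send. These features change as the clients learn, so the server's gradients are biased.

Theorem 1 of that work states convergence rates for both sides of each tier. Its proof uses five lemmas of Karimireddy et al. (2020) and estimates six auxiliary terms. On the server side, round $r$ contributes an error of order $\sqrt{d_r}$, where $d_r$ measures the drift of the features. The proof then replaces $\sum_r\sqrt{d_r}$ by the smaller quantity $\sqrt{\sum_r d_r}$, which leaves a gap.

In this paper, we give a complete and shorter proof, based on two observations. First, completing a square in the smoothness inequality makes the bias appear squared, and the squared bias is of order $d_r$. This closes the gap and proves both server-side rates and the non-convex client-side rate together. Second, subtracting a multiple of the learning rate from the squared distance to the optimum removes the noise from the convex recursion. One sum then handles constant and decreasing learning rates alike.

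## 2 Background and Related Works

**Local-loss-based Training.** Belilovsky et al. (2020) measure the drift of a module's input in total variation and bound the resulting bias by a multiple of $\sqrt{d_r}$. The bias estimate in our Lemma 1 is theirs. Han et al. (2021) bring local losses to split FL, and Sajjadi Mohammadabadi et al. (2024) use them in decentralized training. Mu and Shen (2023) state a server-side bound that is linear in the drift, for I.I.D. data and full participation. That setting does not include the client sampling and heterogeneity of the DTFL theorem.

**Stochastic Gradient Methods.** Our Lemma 2 is the descent argument of Ghadimi and Lan (2013), in the form given for biased gradients by Ajalloeian and Stich (2020). For strongly convex losses, the closest work is Stich (2019). We take from it the one-step recursion, the tuning of a constant learning rate, and the schedule that starts decreasing halfway through training. Its bound without logarithms needs a separate lemma for each half of the schedule and a separate case for short runs. We replace these by a single sum. Product weights like ours appear in Zhu (2013), and comparing a recursion with its noise level goes back to Chung (1954). Our contribution is the short derivation that combines these ingredients, each of which is proved below.

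## 3 Convergence of Dynamic Tiering-based Federated Learning

### 3.1 Problem Statement

We fix a tier $m$ and one side (client or server), and omit the corresponding superscripts. There are $K$ clients with losses $f_k\ge0$, and $f=\frac1K\sum_kf_k$ has infimum $f^\star$. On the client side, the parameter $w$ includes the auxiliary network. Starting from a fixed $w_0$ that is not already optimal, the tier performs

$$
w_{r+1}=w_r-\eta_rg_r,\qquad g_r=\frac1{|\mathcal A_r|}\sum_{k\in\mathcal A_r}g_{k,r},\qquad r=0,\dots,R-1. \tag{1}
$$

Here $\mathcal A_r$ is the set of clients in the tier and $g_{k,r}$ is a stochastic gradient. Only rounds in which the tier is occupied are counted, and $A=A^m\ge1$ is a lower bound on $|\mathcal A_r|$.

Let $\mathbb E_r$ denote expectation given the past and $|\mathcal A_r|$. Under $\mathbb E_r$, the set $\mathcal A_r$ is uniform among sets of its size, and $\mathcal A_r,g_{1,r},\dots,g_{K,r}$ are independent.

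This is the model analyzed in Appendix B of the DTFL paper. There, the sampling conditions enter through the formula for the mean update and the factors $1/A$ and $1-A/K$. As in that analysis, each side has its own learning rate. Neither analysis covers averaging across tiers or a scheduler whose choices are correlated with the data.

### 3.2 Local-loss-based Training with Drifting Features

Write $h_{k,r}=\mathbb E_rg_{k,r}$. On the client side, $h_{k,r}=\nabla f_k(w_r)$.

On the server side, client $k$ supplies feature–label pairs $z$ with density $p_{k,r}$, which is determined by the past. The objective $f_k$ is the mean of a loss $\ell(z;w)$ under the fixed converged density $p_k^\star$. Thus

$$
h_{k,r}=\int\nabla\ell(z;w_r)\,p_{k,r}(z)\,dz,\qquad \nabla f_k(w_r)=\int\nabla\ell(z;w_r)\,p_k^\star(z)\,dz, \tag{2}
$$

where $dz$ is any dominating measure. The drift in round $r$ and the total drift are

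$$
d_r=\frac1K\sum_k\int|p_{k,r}-p_k^\star|\,dz,\qquad S=\sum_{r<R}\mathbb E\,d_r.
$$

On the client side we set $d_r=S=0$.

### 3.3 Convergence Analysis

We use the six DTFL assumptions, stated precisely in Appendix A.1: **(A1)** $L$-smoothness, **(A2)** second moments at most $G_1^2$, **(A3)** variance at most $\sigma^2$, **(A4)** $\mu$-convexity, **(A5)** $(G_2,B)$-bounded gradient dissimilarity, and **(A6)** bounded total drift.

Let $F=f(w_0)$ and, in the convex case, $D=\|w_0-w^\star\|$, where $w^\star$ minimizes $f$. The constants of the original theorem are

$$
H_1^2=\sigma^2+\Big(1-\frac AK\Big)G_2^2,\qquad H_2^2=L^3(B^2+1)F+\Big(1-\frac AK\Big)L^2G_2^2,
$$

$$
C_1=G_1\sqrt{G_2^2+2LB^2FS},\qquad C_2=G_1\sqrt{G_2^2+B^2G_1^2S}.
$$

We measure the error by the quantities that the original averaging lemmas control. For the convex client side, this is the loss gap at a weighted average $\bar w$ of the iterates. In the other cases, it is the squared gradient norm at a uniformly random iterate,

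$$
\Psi_R=\frac1R\sum_{r<R}\mathbb E\|\nabla f(w_r)\|^2.
$$

**Theorem 1 (Convergence of DTFL).** *Assume (A1)–(A3), (A5) and, on the server side, (A6). Let $0<\eta_{\max}\le\frac1{8L(1+B^2)}$. There are learning rates not exceeding $\eta_{\max}$ for which the following hold.*

***Convex:** Assume (A4) and $R\ge4L(1+B^2)/\mu$. Then*

$$
\text{client:}\quad \mathbb Ef(\bar w)-f^\star=\mathcal O\Big(\mu D^2e^{-\eta\mu R/2}+\frac{\eta H_1^2}{\mu RA}\Big), \tag{3}
$$

$$
\text{server:}\quad \Psi_R=\mathcal O\Big(\frac{C_1}R+\frac{H_2\sqrt F}{\sqrt{RA}}+\frac F{\eta_{\max}R}\Big). \tag{4}
$$

***Non-convex:** Without (A4),*

$$
\text{client:}\quad \Psi_R=\mathcal O\Big(\frac{H_1\sqrt F}{\sqrt{RA}}+\frac F{\eta_{\max}R}\Big), \tag{5}
$$

$$
\text{server:}\quad \Psi_R=\mathcal O\Big(\frac{C_2}R+\frac{H_2\sqrt F}{\sqrt{RA}}+\frac F{\eta_{\max}R}\Big). \tag{6}
$$

*The learning rate is constant in (4)–(6). Bound (3) holds with $\eta=\eta_{\max}$ for a non-increasing schedule that starts at $\eta_{\max}$. For all large $R$, it also holds with a constant learning rate $\eta$ tuned to $R$.*

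The theorem follows from two explicit inequalities, valid for every $R\ge1$. For the convex client side with the non-increasing schedule,

$$
\mathbb Ef(\bar w)-f^\star\le\Big(1+\frac2{\mu\eta_{\max}R}\Big)\Big(\mu D^2e^{-\mu\eta_{\max}R/2}+\frac{32H_1^2}{\mu RA}\Big). \tag{7}
$$

For either side, convex or not, under the standard form of (A5),

$$
\Psi_R\le\frac{6G_1^2S}R+\frac{12H_1\sqrt{LF}}{\sqrt{RA}}+\frac{4F}{\eta_{\max}R}. \tag{8}
$$

The original statement does not specify what $\mathcal O$ conceals. Our implied constants do not depend on $R$, $A$, $K$, $\mu$ or $D$, and involve only the following quantities.

| Bound | Implied constant depends on |
|---|---|
| (3) | $L$, $B$, $\eta_{\max}$ |
| (4) | $L$, $\sigma^2/F$, $G_1^2/F$, the bound on $S$ |
| (5) | $L$ |
| (6) | $L$, $\sigma^2/F$, the bound on $S$ |

Appendix A contains the whole proof.

## 4 Evaluation of the Bounds

We now show that the theorem becomes false if its constants are required to be independent of $\eta_{\max}$, $\sigma$, $S$ or $G_1$. The proof does not use this section. Both examples have $f(w)=w^2/2$, $w_0=1$, $K=A=L=\mu=B=1$ and $G_2=0$. Hence $F=1/2$ and $D=H_2=1$. Unless stated otherwise, $\eta_{\max}=1/16$.

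**Impact of gradient noise.** Let there be no drift, and let $g_r=w_r-\xi_r$ with independent symmetric $\xi_r=\pm\sigma$. The iterates stay bounded, so (A2) holds. For deterministic learning rates and weights, any average of the iterates has the form $\bar w=c+\sum_{r<R}c_r\xi_r$ with $c+\sum_rc_r=1$. By Cauchy–Schwarz,

$$
\mathbb E\bar w^2=c^2+\sigma^2\sum_rc_r^2\ge\frac1{1+R/\sigma^2}.
$$

- For $\sigma=1$ and $\eta=\eta_{\max}=R^{-1/2}$, the loss gap is at least $1/(2R+2)$, while the expression in (3) has order $R^{-3/2}$. So its constant must depend on $\eta_{\max}$.
- For $\sigma^2=R$, we get $\Psi_R\ge1/2$, while the expressions in (4) and (6) tend to zero. So their constants must depend on $\sigma$.

**Impact of feature drift.** Let $\ell(z;w)=(w-z)^2/2$, with $z=0$ under $p^\star$. In every round, let $z=1/q$ with probability $q$ and $z=0$ otherwise. With exact gradients, $g_r=w_r-1$, so the server never moves and $\Psi_R=1$. Here $G_1^2=1/q$ and $S=2qR$, so the first term of (8) is sharp up to a numerical factor.

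- For $q=1$, every $d_r$ is finite and $C_1=C_2=\sqrt{2R}$, so the expressions in (4) and (6) tend to zero. Thus (A6) must bound the sum $S$, and the constants must depend on that bound.
- For $q=1/R$, we have $S=2$ and $C_1=\sqrt{2R}$. So the constant in (4) must also depend on $G_1$.

## 5 Conclusion

In this paper, we reduced the four DTFL convergence rates to one bias–variance estimate and two telescoping sums. The argument needs no external lemma, gives explicit constants, and closes the gap in the original treatment of feature drift. It also identifies the cost of drift as $G_1^2S/R$, which cannot be improved in general.

## Appendix A: Proof of Theorem 1

### A.1 Additional definitions

**Assumption 1 (A1: $L$-smoothness).** Each $\nabla f_k$ is $L$-Lipschitz.

**Assumption 2 (A2: Bounded gradients).** On the server side, $\int\|\nabla\ell(z;w_r)\|^2p(z)\,dz\le G_1^2$ for $p=p_{k,r}$ and for $p=p_k^\star$.

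**Assumption 3 (A3: Bounded variance).** $\mathbb E_r\|g_{k,r}-h_{k,r}\|^2\le\sigma^2$.

**Assumption 4 (A4: $\mu$-convexity).** $f_k(v)\ge f_k(w)+\langle\nabla f_k(w),v-w\rangle+\frac\mu2\|v-w\|^2$ for all $v,w$.

**Assumption 5 (A5: Bounded gradient dissimilarity).** For some $G_2\ge0$ and $B\ge1$,

$$
\frac1K\sum_k\|\nabla f_k(w)\|^2\le G_2^2+B^2X(w).
$$

The standard form has $X(w)=\|\nabla f(w)\|^2$. For convex losses, the relaxed form $X(w)=2L(f(w)-f^\star)$ is also allowed.

**Assumption 6 (A6: Bounded total drift).** $S$ is bounded independently of $R$.

The DTFL paper imposes (A2) at every $w$. We need it only at the iterates, which matters because no strongly convex function has globally bounded gradients (Nguyen et al., 2018). That paper prints (A6) as $d_r<\infty$, but its theorem and proof invoke it as convergence of $\sum_rd_r$. Inequalities (7) and (8) do not need (A6).

Throughout, $V=4H_1^2/A$.

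### A.2 Key Lemmas

**Lemma 1 (bias and variance).** *Let $h_r=\mathbb E_rg_r$ and $\beta_r^2=2G_1^2d_r$. Then*

$$
\|h_r-\nabla f(w_r)\|^2\le\beta_r^2,\qquad \mathbb E_r\|g_r-h_r\|^2\le V+4B^2X(w_r)+4\beta_r^2.
$$

*Proof.* We drop the index $r$. By (2) and Cauchy–Schwarz,

$$
\|h_k-\nabla f_k\|^2\le\int\|\nabla\ell\|^2(p_k+p_k^\star)\,dz\cdot\int|p_k-p_k^\star|\,dz.
$$

By (A2), $\frac1K\sum_k\|h_k-\nabla f_k\|^2\le\beta^2$. On the client side, both sides of this inequality are zero. Since $h=\frac1K\sum_kh_k$, Jensen's inequality gives the first claim.

For the second claim, put $n=|\mathcal A|$ and $u_k=h_k-h$, so that

$$
g-h=\frac1n\sum_{k\in\mathcal A}(g_k-h_k)+\frac1n\sum_{k\in\mathcal A}u_k.
$$

Given $\mathcal A$, the first term has mean zero and second moment at most $\sigma^2/n$. The second moments of the two terms therefore add. The second term vanishes if $K=1$. Otherwise, since $\sum_{j\ne k}\langle u_j,u_k\rangle=-\sum_k\|u_k\|^2$, its second moment is

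$$
\frac1{n^2}\Big(\frac nK-\frac{n(n-1)}{K(K-1)}\Big)\sum_k\|u_k\|^2=\frac{1-n/K}{n}\cdot\frac{\sum_k\|u_k\|^2}{K-1}.
$$

The first factor on the right is at most $(1-A/K)/A\le1$. The second is at most $\frac2K\sum_k\|h_k\|^2\le4(G_2^2+B^2X+\beta^2)$, by (A5) and $\|h_k\|^2\le2\|\nabla f_k\|^2+2\|h_k-\nabla f_k\|^2$. Adding $\sigma^2/A$ gives the claim. ∎

**Lemma 2 (descent).** *If the standard form of (A5) holds at the iterates, then (8) holds for the constant learning rate $\eta=\min\{\eta_{\max},\sqrt{F/(LVR)}\}$, read as $\eta_{\max}$ when $V=0$.*

*Proof.* Write $\nabla_r=\nabla f(w_r)$. Smoothness and $L\eta\le1$ give

$$
\begin{aligned}
\mathbb E_rf(w_{r+1})-f(w_r)
&\le-\eta\langle\nabla_r,h_r\rangle+\frac\eta2\|h_r\|^2+\frac{L\eta^2}2\mathbb E_r\|g_r-h_r\|^2\\
&=-\frac\eta2\|\nabla_r\|^2+\frac\eta2\|h_r-\nabla_r\|^2+\frac{L\eta^2}2\mathbb E_r\|g_r-h_r\|^2\\
&\le-\frac\eta4\|\nabla_r\|^2+\frac{3\eta}4\beta_r^2+\frac{L\eta^2V}2.
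\end{aligned}
$$

The last line uses Lemma 1 and $2L\eta(1+B^2)\le1/4$. Taking expectations, summing over $r<R$ and using $f\ge0$, we obtain

$$
\Psi_R\le\frac{4F}{\eta R}+\frac{6G_1^2S}R+2L\eta V.
$$

Substituting $1/\eta\le1/\eta_{\max}+\sqrt{LVR/F}$ and $\eta V\le\sqrt{FV/(LR)}$ gives (8). ∎

### A.3 Proof of convergence

#### A.3.1 Convex functions

**Client-side model convergence.** The condition on $R$ forces $\mu>0$. Also $\mu\le L$, so $\mu\eta_r<1$.

Smoothness, applied at $w-\nabla f(w)/L$, gives $\|\nabla f(w)\|^2\le2L(f(w)-f^\star)$. Under either form of (A5), Lemma 1 with $\beta_r=0$ therefore yields

$$
\mathbb E_r\|g_r\|^2\le V+8L(1+B^2)(f(w_r)-f^\star)\le V+\frac{f(w_r)-f^\star}{\eta_r}.
$$

Let $a_r=\mathbb E\|w_r-w^\star\|^2$ and $\Delta_r=\mathbb Ef(w_r)-f^\star$. By (A4), $\mathbb E\langle g_r,w_r-w^\star\rangle\ge\Delta_r+\mu a_r/2$. Expanding $\|w_r-\eta_rg_r-w^\star\|^2$ gives

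$$
a_{r+1}\le(1-\mu\eta_r)a_r-\eta_r\Delta_r+\eta_r^2V. \tag{9}
$$

Take any deterministic $\eta_0,\dots,\eta_R\in(0,\eta_{\max}]$ with $1/\eta_{r+1}\le1/\eta_r+\mu/2$. Then $2\eta_{r+1}\ge2\eta_r-\mu\eta_r^2$. For the shifted potential $\Phi_r=\mu a_r-2\eta_rV$, the noise in (9) now cancels:

$$
\mu\eta_r\Delta_r\le(1-\mu\eta_r)\Phi_r-\Phi_{r+1}.
$$

Let $P_r=\prod_{j=r}^{R-1}(1-\mu\eta_j)$, with $P_R=1$. Multiplying by $P_{r+1}$ gives

$$
(P_{r+1}-P_r)\Delta_r\le P_r\Phi_r-P_{r+1}\Phi_{r+1}.
$$

Sum over $r<R$ and apply Jensen's inequality to $\bar w=\sum_{r<R}\frac{P_{r+1}-P_r}{1-P_0}w_r$:

$$
\mathbb Ef(\bar w)-f^\star\le\frac{P_0\Phi_0-\Phi_R}{1-P_0}\le\frac{P_0\mu D^2+2\eta_RV}{1-P_0}. \tag{10}
$$

It remains to insert the learning rates, using $1/(1-e^{-t})\le1+1/t$ for $t>0$.

*Non-increasing schedule.* Let $1/\eta_r=1/\eta_{\max}+\frac\mu2\max\{0,r-R/2\}$. At least $R/2$ steps use $\eta_{\max}$, so $P_0\le e^{-\mu\eta_{\max}R/2}$. Also $\eta_R\le4/(\mu R)$. Hence (10) gives (7). The condition on $R$ bounds the prefactor in (7) by $1+1/(2L(1+B^2)\eta_{\max})$. Writing $32=(32/\eta_{\max})\,\eta$ with $\eta=\eta_{\max}$ gives (3).

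*Constant rate.* If $V=0$, then (10) gives (3) with $\eta=\eta_{\max}$. Otherwise, let $R$ be large enough that $x=\mu^2D^2R/V\ge e$, and take $\eta=\min\{\eta_{\max},\ln x/(\mu R)\}$. Then

$$
\eta V\le\mu D^2\frac{\ln x}x\le\frac{\mu D^2}{\sqrt x}\le\mu D^2e^{-\mu\eta R/2}.
$$

Since $P_0\le e^{-\mu\eta R}$, the right side of (10) is at most $3\big(1+\frac1{\mu\eta R}\big)\mu D^2e^{-\mu\eta R/2}$. As $\mu\eta R\ge\min\{1,4L(1+B^2)\eta_{\max}\}$, this gives (3).

**Server-side model convergence.** By (A2) and Jensen's inequality, $\|\nabla f_k(w_r)\|\le G_1$. So, whichever form of (A5) is assumed, the standard form holds at the iterates with $G_1$ in place of $G_2$. Lemma 2, applied with this substitution, gives (8) with $H_1^2$ replaced by $\sigma^2+G_1^2$. Since $C_1\ge G_1\sqrt{2LFS}$ and $H_2^2\ge2L^3F$,

$$
G_1^2S\le\sqrt{\frac{G_1^2S}{2LF}}\;C_1,\qquad \sigma^2+G_1^2\le\frac{\sigma^2+G_1^2}{2L^3F}\,H_2^2.
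$$

Together with (A6), this proves (4).

#### A.3.2 Non-convex functions

Lemma 2 applies directly to both sides. On the client side $S=0$, so (8) gives (5). On the server side, the definitions of $C_2$ and $H_2$ give

$$
G_1^2S\le\sqrt S\,C_2,\qquad H_1^2\le\Big(\frac{\sigma^2}{2L^3F}+\frac1{L^2}\Big)H_2^2,
$$

so (8) and (A6) give (6). This completes the proof of Theorem 1. ∎
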